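# A short proof of the deconvolution error bound on the planar Euclidean motion group

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Designing one segment of a planar robot arm from the statistics of the whole arm leads to density deconvolution on $\mathbb{SE}(2)$. Kim, Liu, Luo and Wang proved a logarithmic bound on the mean integrated squared error of a truncated Fourier estimator for this problem. They assume Sobolev smoothness of the unknown density, an exponential bound on the inverse of the truncated transform of the known density, and a rate of decay for a truncation residual. We prove their theorem from a single matrix identity, which expresses the whole bias through the discarded Fourier coefficients. Under the same hypotheses, the constant improves from 9 to 1. The same rate of convergence holds if the residual is merely bounded.

KEYWORDS: Deconvolution; Fourier analysis; Galerkin method; Inverse problem; Manipulator arm; Workspace density.

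## 1. Introduction

Consider a planar manipulator made of two segments, one mounted on the other. Each segment contributes a rigid motion, and the frame of the hand is the product of the two. When the segments move independently, the workspace density of the arm is the convolution $h=k*f$ of their densities on the motion group $\mathbb{SE}(2)$.[1] Choosing the upper segment to suit a given lower one therefore means solving this equation for $f$.[2]

Kim, Liu, Luo and Wang[3] treated the case where $k$ is known and a sample of size $n$ from $h$ is available. Their estimator truncates the Fourier matrices at a level $T$ and inverts the truncated matrix of $k$. Their main result, Theorem 6.1 of ref. [3], bounds its mean integrated squared error by

$$9Q^2(\gamma\ln n)^{-2s/\rho}(1+o(1))$$

for a suitable $T$. Here $f$ lies in a Sobolev ball of order $s>3/2$ and radius $Q$, the squared norm of the inverted matrix is at most $\exp(T^\rho/\gamma)$, and the squared norm of a truncation residual is $o(T^{-2s})$.

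Fourier deconvolution has also been studied on rotation groups[4] and on the hyperbolic plane.[5] In ref. [5] the known density acts by scalar multiplication, so no residual arises, and Theorem 3.1 there is a scalar counterpart of our inequality (A4). Related work on motion groups appears in refs. [6, 7], whose texts we have not been able to consult. Our comparison is with ref. [3], which contains the only proof of this theorem that we have seen.

That proof splits the bias into four parts. Three are tails of the Fourier transform of $f$, and adding their norms produces the factor 9. The fourth is the error in the retained coefficients, which a separate lemma bounds through an entrywise calculation by the size of the residual times the full norm of $f$.

Neither the splitting nor the lemma is needed. In expectation, the estimator reproduces the retained part of $f$ exactly. Hence *the whole bias is a linear image of the discarded part*, and one tail estimate controls it. The residual now multiplies a quantity that is already of order $T^{-s}$, so its rate of decay plays no role.

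The underlying principle is the classical quasi-optimality of Galerkin methods, associated with Céa[8] and expressed through projections by Xu and Zikatanov.[9] For Galerkin methods in ill-posed and statistical inverse problems, see refs. [10, 11]. Our contribution is to apply the principle to the estimator of ref. [3]. The bias–variance decomposition, the use of unitarity for the variance and the choice of $T$ are as in that paper. The only substantial result we quote is the Plancherel theorem, which is used there as well.

Section 2 fixes notation and Section 3 puts the estimator in matrix form. Section 4 states the results, including an example with a two-state actuator to which the earlier theorem does not apply. Appendix A proves the main bound and Appendix B verifies the example.

## 2. Notation

An element of $\mathbb{SE}(2)$ is a pair $g=(A,\mathbf a)$, where $A$ is the rotation through an angle $\phi\in[0,2\pi)$ and $\mathbf a=(a_1,a_2)\in\mathbb R^2$. The product is $(A,\mathbf a)(B,\mathbf b)=(AB,\mathbf a+A\mathbf b)$. Densities and $L^2$ norms refer to the Haar measure $\mathrm dg=(2\pi)^{-2}\,\mathrm d\mathbf a\,\mathrm d\phi$.

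For matrices indexed by $\mathbb Z\times\mathbb Z$, let $\|\cdot\|_{\rm op}$ be the operator norm on $\ell^2(\mathbb Z)$, and let $\|F\|_{\rm HS}^2=\sum_{\ell,m}|F_{\ell m}|^2$. Working row by row gives

$$\|FG\|_{\rm HS}\le\|F\|_{\rm HS}\|G\|_{\rm op}.\tag{2.1}$$

The compression of $F$ at level $T$ is the finite matrix $F_T=(F_{\ell m})_{|\ell|,|m|\le T}$.

### 2.1. Unitary representations

For $p\ge0$, let $U(g,p)$ be the matrix with entries

$$u_{\ell m}(g,p)=\frac1{2\pi}\int_0^{2\pi}\mathrm e^{-\mathrm i\ell\psi}\,\mathrm e^{-\mathrm ip(a_1\cos\psi+a_2\sin\psi)}\,\mathrm e^{\mathrm im(\psi-\phi)}\,\mathrm d\psi.\tag{2.2}$$

These matrices are unitary and satisfy $U(g_1g_2,p)=U(g_1,p)U(g_2,p)$.

### 2.2. Fourier analysis

The Fourier transform of an integrable function $f$ is

$$\hat f(p)=\int_{\mathbb{SE}(2)}f(g)U(g^{-1},p)\,\mathrm dg.$$

Let $\mathcal H$ be the Hilbert space of measurable matrix-valued functions of $p$ with

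$$\|F\|^2=\int_0^\infty\|F(p)\|_{\rm HS}^2\,p\,\mathrm dp<\infty.$$

By *the box* we mean the set of indices $(\ell,m,p)$ with $|\ell|,|m|,p\le T$.

The Plancherel theorem (ref. [12], Chapter IV; ref. [13], Chapter 10) states that $f\mapsto\hat f$ extends from $L^1\cap L^2$ to a unitary map of $L^2(\mathbb{SE}(2))$ onto $\mathcal H$. If $F\in\mathcal H$ is supported in the box, its inverse image is the function

$$g\mapsto\int_0^T\operatorname{tr}\big(F(p)U(g,p)\big)\,p\,\mathrm dp.\tag{2.3}$$

## 3. Deconvolution

Let $Z$ and $X$ be independent random motions with densities $k$ and $f$, and let $Y=ZX$. Taking expectations in $U(Y^{-1},p)=U(X^{-1},p)U(Z^{-1},p)$ gives

$$\mathbb E\,U(Y^{-1},p)=\hat f(p)\hat k(p).\tag{3.1}$$

### 3.1. Statistical estimation

We know $k$ and observe independent copies $Y_1,\dots,Y_n$ of $Y$. Fix $T\ge1$ such that $\hat k_T(p)$ is invertible for all $p\le T$. The estimator $f^n$ of ref. [3] is the function (2.3) whose Fourier coefficients are

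$$\hat f^n_{\ell m}(p)=\frac1n\sum_{j=1}^n\sum_{|q|\le T}u_{\ell q}(Y_j^{-1},p)\,\hat k^{-1}_{T,qm}(p)$$

in the box and zero outside it.

For $p\le T$, let $P(p)$ be the orthogonal projection onto the coordinates $|m|\le T$, and let $R(p)$ be $\hat k_T(p)^{-1}$ bordered by zeros. For $p>T$, put $P(p)=R(p)=0$. With products taken pointwise in $p$, these definitions give

$$R=PRP,\qquad P\hat kR=P=R\hat kP,\tag{3.2}$$

and

$$\hat f^n=\frac1n\sum_{j=1}^nW_j,\qquad W_j=P\,U(Y_j^{-1},\cdot)\,R.\tag{3.3}$$

## 4. Theoretical Properties

We first recall the three conditions (6.1)–(6.3) of ref. [3]. The class $\Theta_s(\mathbb{SE}(2),Q)$ consists of the square integrable $f$ with

$$\int_0^\infty\sum_{\ell,m}(1+\ell^2+m^2+p^2)^s\,|\hat f_{\ell m}(p)|^2\,p\,\mathrm dp<Q^2.\tag{4.1}$$

The ill-posedness condition is that, for some $\rho,\gamma>0$ and all large $T$,

$$\sup_{p\le T}\|\hat k_T(p)^{-1}\|_{\rm op}^2\le\exp(T^\rho/\gamma).\tag{4.2}$$

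The residual condition is that, as $T\to\infty$,

$$\sup_{p\le T}\sum_{|m|\le T}\sum_{q'\in\mathbb Z}\Big|\delta_{q'm}-\sum_{|q|\le T}\hat k_{q'q}(p)\,\hat k^{-1}_{T,qm}(p)\Big|^2=o(T^{-2s}).\tag{4.3}$$

Define the residual and its size by

$$D=\hat kR-P,\qquad\lambda_T=\sup_{p\le T}\|D(p)\|_{\rm op}.$$

The left side of (4.3) is then $\sup_{p\le T}\|D(p)\|_{\rm HS}^2$. Our main bound does not assume (4.3).

**Theorem 4.1.** *Let $k$ satisfy (4.2), and let $f\in\Theta_s(\mathbb{SE}(2),Q)$ be a density, where $s>0$. Take $\kappa>(2s+3)/\rho$ and*

$$T=\big(\gamma\ln n-\gamma\ln[(\ln n)^\kappa]\big)^{1/\rho}.\tag{4.4}$$

*Then, as $n\to\infty$,*

$$\mathbb E\|f^n-f\|^2\le(1+\lambda_T^2)\,Q^2(\gamma\ln n)^{-2s/\rho}(1+o(1)),$$

*where the $o(1)$ term does not depend on $f$.*

Since $\|D(p)\|_{\rm op}\le\|D(p)\|_{\rm HS}$, condition (4.3) forces $\lambda_T\to0$. This gives Theorem 6.1 of ref. [3] at once, with 1 in place of 9 and with $s>0$ in place of $s>3/2$.

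**Corollary 4.2.** *If (4.3) holds in addition to the hypotheses of Theorem 4.1, then, as $n\to\infty$,*

$$\mathbb E\|f^n-f\|^2\le Q^2(\gamma\ln n)^{-2s/\rho}(1+o(1)).$$

Theorem 4.1 yields the same rate whenever $\lambda_T$ is bounded, as in the following model of a two-state actuator on an imprecise mount. Let $\Gamma$ be a Gaussian motion: its coordinates $a_1,a_2,\phi$ are independent $N(0,2t)$ variables, with $t>0$ and $\phi$ reduced modulo $2\pi$. Independently, let $B$ be the translation $b$ by $(1,0)$ with probability $\epsilon$, and the identity otherwise.

**Corollary 4.3.** *Let $k$ be the density of $Z=\Gamma B$, where $0<\epsilon<1/2$. Then (4.3) fails for every $s>0$. Nevertheless, if $\rho=2$, $0<\gamma<1/(4t)$, and $f$, $\kappa$ and $T$ are as in Theorem 4.1, then, as $n\to\infty$,*

$$\mathbb E\|f^n-f\|^2\le\Big(1+\frac{\epsilon^2}{(1-2\epsilon)^2}\Big)Q^2(\gamma\ln n)^{-s}(1+o(1)).$$

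## Appendix A: Proof of Theorem 4.1

Let $r=\hat f-P\hat fP$ be the part of $\hat f$ outside the box. By (3.1), $\mathbb EW_1=P\hat f\hat kR=P\hat fP+P\hat fD$. By (3.2), $PD=0$, so $\hat fD=rD$. Therefore

$$\mathbb EW_1-\hat f=PrD-r.\tag{A1}$$

Since $D=DP$, the term $PrD$ is supported in the box and is orthogonal to $r$. Outside the box, the weight in (4.1) exceeds $T^{2s}$. Thus, by (2.1),

$$\|\mathbb EW_1-\hat f\|^2\le(1+\lambda_T^2)\|r\|^2\le(1+\lambda_T^2)Q^2T^{-2s}.\tag{A2}$$

The matrix $P(p)U(Y_1^{-1},p)$ has at most $2T+1$ nonzero rows, each a unit vector. Hence (2.1) and (4.2) give, for large $T$,

$$\|W_1\|^2\le(2T+1)\,\mathrm e^{T^\rho/\gamma}\int_0^Tp\,\mathrm dp\le2T^3\mathrm e^{T^\rho/\gamma}.\tag{A3}$$

By (3.3), $\hat f^n$ is the mean of $n$ independent copies of $W_1$ in the Hilbert space $\mathcal H$. The Plancherel theorem now yields

$$\begin{aligned}\mathbb E\|f^n-f\|^2&=\|\mathbb EW_1-\hat f\|^2+\frac{\mathbb E\|W_1\|^2-\|\mathbb EW_1\|^2}{n}\\&\le(1+\lambda_T^2)Q^2T^{-2s}+\frac{2T^3\mathrm e^{T^\rho/\gamma}}{n}.\end{aligned}\tag{A4}$$

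For the choice (4.4), $T=(\gamma\ln n)^{1/\rho}(1+o(1))$ and $\mathrm e^{T^\rho/\gamma}=n(\ln n)^{-\kappa}$. The last term of (A4) is therefore $O((\ln n)^{3/\rho-\kappa})=o((\ln n)^{-2s/\rho})$, which proves the theorem. $\square$

*Remark on notation.* In ref. [3], condition (4.3) is printed without the subscript $T$ on $\hat k^{-1}$. Equation (C7) there identifies these entries with those used in the estimator, and we have followed that reading.

Corollary 4.2 also holds if they are read as entries of a formal inverse of the untruncated $\hat k$. In that case collect them in a matrix $S=PSP$ and put $\Delta=\hat kS-P$, so that the condition implies $\eta:=\sup_{p\le T}\|\Delta(p)\|_{\rm op}\to0$. By (3.2), $S=R\hat kS=R+R\Delta$. Multiplying on the left by $\hat k$ gives $D=(I-P)\Delta-D\Delta$. Hence $\lambda_T\le\eta/(1-\eta)$ once $\eta<1$, and again $\lambda_T\to0$.

## Appendix B: Proof of Corollary 4.3

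By (2.2) and the characteristic function of the normal law, $\mathbb EU(\Gamma,p)$ is the real diagonal matrix $\Lambda$ with entries $\mathrm e^{-t(m^2+p^2)}$. Taking adjoints gives $\mathbb EU(\Gamma^{-1},p)=\Lambda$. Consequently

$$\hat k=M\Lambda,\qquad M=(1-\epsilon)I+\epsilon V,\qquad V=U(b^{-1},\cdot).$$

Let $p\le T$. As $\Lambda$ is diagonal, $\hat k_T=M_T\Lambda_T$. As $\|V_T\|_{\rm op}\le1$, the matrix $M_T$ has an inverse of norm at most $(1-2\epsilon)^{-1}$. Thus

$$\|\hat k_T^{-1}\|_{\rm op}^2\le(1-2\epsilon)^{-2}\mathrm e^{4tT^2},$$

which gives (4.2) for $\rho=2$ and $\gamma<1/(4t)$.

Let $N$ be $M_T^{-1}$ bordered by zeros. Then $\hat kR=MN$, $PMN=P$ and $(I-P)N=0$, so

$$D=(I-P)MN=\epsilon(I-P)VN.$$

It follows that $\lambda_T\le\epsilon/(1-2\epsilon)$, and Theorem 4.1 gives the stated bound.

Finally, $NMP=P$ implies $DMP=\epsilon(I-P)VP$, and $\|MP\|_{\rm op}\le1$. Put $L=\lfloor T\rfloor$ and take the $(L+1,L)$ entry at $p=1$. For every $T\ge1$, (2.2) gives

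$$\lambda_T\ge\frac{\epsilon}{2\pi}\Big|\int_0^{2\pi}\mathrm e^{-\mathrm i\psi}\mathrm e^{\mathrm i\cos\psi}\,\mathrm d\psi\Big|=\epsilon J_1(1)>0,$$

where $J_1$ is the Bessel function of order one. So $\lambda_T$ does not tend to zero, and (4.3) fails. $\square$

## References

1. G. S. Chirikjian and I. Ebert-Uphoff, "Numerical convolution on the Euclidean group with applications to workspace generation," *IEEE Trans. Rob. Autom.* **14**(1), 123–136 (1998).
2. G. S. Chirikjian, "Fredholm integral equations on the Euclidean motion group," *Inverse Probl.* **12**, 579–599 (1996).
3. P. T. Kim, Y. Liu, Z.-M. Luo and Y. Wang, "Deconvolution on the Euclidean motion group and planar robotic manipulator design," *Robotica* **27**, 861–872 (2009).
4. P. T. Kim, "Deconvolution density estimation on SO(N)," *Ann. Statist.* **26**(3), 1083–1102 (1998).
5. S. F. Huckemann, P. T. Kim, J.-Y. Koo and A. Munk, "Möbius deconvolution on the hyperbolic plane with application to impedance density estimation," *Ann. Statist.* **38**(4), 2465–2498 (2010).
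6. M. Lesosky, P. T. Kim and D. W. Kribs, "Regularized deconvolution on the 2D-Euclidean motion group," *Inverse Probl.* **24**, 055017 (2008).
7. Z.-M. Luo, P. T. Kim, T. Y. Kim and J.-Y. Koo, "Deconvolution on the Euclidean motion group SE(3)," *Inverse Probl.* **27**, 035014 (2011).
8. J. Céa, "Approximation variationnelle des problèmes aux limites," *Ann. Inst. Fourier* **14**(2), 345–444 (1964).
9. J. Xu and L. Zikatanov, "Some observations on Babuška and Brezzi theories," *Numer. Math.* **94**, 195–202 (2003).
10. F. Natterer, "Regularisierung schlecht gestellter Probleme durch Projektionsverfahren," *Numer. Math.* **28**, 329–341 (1977).
11. M. Hoffmann and M. Reiss, "Nonlinear estimation for linear inverse problems with error in the operator," *Ann. Statist.* **36**(1), 310–336 (2008).
12. M. Sugiura, *Unitary Representations and Harmonic Analysis: An Introduction*, 2nd ed. (North-Holland, Amsterdam, 1990).
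13. G. S. Chirikjian and A. B. Kyatkin, *Engineering Applications of Noncommutative Harmonic Analysis* (CRC Press, Boca Raton, FL, 2001).
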